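# Which Regular and Renewal Demands Make Tie-Breaking Converge for All Integer Facility Sizes?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A planner who adds capacity in discrete lumps over an indefinite future usually solves longer and longer finite horizon problems and waits for the first decision to settle. It does settle when the optimal first decision is unique (Bean and Smith [1984, 1985]), but uniqueness can fail (Ryan and Bean [1989]). Ryan, Bean and Smith [1987] showed that ties are harmless if the finite horizon optimal sets converge to the infinite horizon optimal set in the Hausdorff metric. A lexicographic tie-breaking algorithm then finds an optimal first decision in finite time.

Their paper ends with two examples. Under linear demand with commensurable capacities, the sets converge whatever facilities are on offer, and the algorithm reduces to that of Shapiro and Wagner [1967]. Under the exponential demand of Smith [1979], two facilities can be priced so that convergence fails.

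These examples raise a question about the demand alone. Call a demand *universal* if the optimal sets converge for every finite menu of facilities with integer capacities. Which demands are universal? In this paper we answer the question for two classes of demand, described by the time gaps between successive units.

The first class consists of *regular* demands, whose gaps are monotone or converge to a positive, possibly infinite, limit. We assume that discounted costs are finite. Such a demand is universal if and only if it is linear, except that its first unit may arrive early. In particular, whenever the gaps are monotone and not constant, there is a two-facility menu on which the tie-breaking algorithm never stops.

The second class consists of *renewal* demands, whose gaps are independent and identically distributed. The whole path is drawn in advance and is known to the planner. Almost every path is universal at every interest rate if and only if the gap is constant or has unbounded support. Thus linear demand and Poisson demand are universal. If the gap is bounded and not constant, then at each sufficiently small interest rate there is, with positive probability, a three-facility menu on which the algorithm never stops.

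The later theory of horizons without uniqueness gives reachability or well-posedness conditions to be verified for the problem at hand (Schochetman and Smith [1989]; Ryan, Bean and Smith [1992]; Bean and Smith [1993]; Lortz, Dolinskaya, Ghate and Smith [2015]). Chand, Sethi and Sorger [1992] dispense with uniqueness in lot sizing with constant initial demand. We know of no earlier classification of the demands that give convergence for all menus. Generic uniqueness cannot supply one, because every demand has menus with tied first decisions. Our proof for unbounded gaps borrows a lemma on synchronizing automata from Trahtman [2009].

Section 2 defines the problem, and Section 3 gives one test for convergence and one for its failure. Sections 4 and 5 treat regular and renewal demands. Section 6 presents examples, and Section 7 concludes.

## 2 Problem Definition and Assumptions

Let $t_x$ be the time at which cumulative demand reaches $x$ units, where $0=t_0<t_1<\cdots$. The *gaps* are $g_x=t_{x+1}-t_x$. Convex demand has nonincreasing gaps, and concave demand has nondecreasing gaps. For an interest rate $r>0$, put $w(x)=e^{-rt_x}$. We assume throughout that $\sum_x w(x)<\infty$.

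A *menu* is a finite list of facilities with positive integer capacities $X_1<\cdots<X_n$ and costs $0<F_1<\cdots<F_n$. No undercapacity is allowed, and a facility is installed whenever existing capacity is exhausted. A *strategy* $\pi=(\pi_1,\pi_2,\ldots)$ is a sequence of facilities. Its *levels* are $x_0=0$ and $x_i=x_{i-1}+X_{\pi_i}$, and its cost is

$$\sum_{i\ge1}F_{\pi_i}w(x_{i-1}).$$

Its $N$-horizon cost is the sum of the terms with $x_{i-1}<N$. This is the cost incurred before any time $T\in(t_{N-1},t_N]$.

Let $\Pi^*$ and $\Pi^*(N)$ be the infinite horizon and $N$-horizon optimal sets. Hausdorff convergence, $\Pi^*(N)\to\Pi^*$, means that for each $k$ the two sets have the same truncations to $k$ decisions once $N$ is large.

**Definition:** *A demand is universal at rate $r$ if $\Pi^*(N)\to\Pi^*$ for every menu.*

The *tie-breaking algorithm* fixes an order on the facilities. For $N=1,2,\ldots$ it finds the least first decision in $\Pi^*(N)$, and it stops when this decision is the same for $X_n$ consecutive horizons. This is the algorithm of Ryan, Bean and Smith [1987], with the stopping window measured in capacity because the duration of a facility may be unbounded here. It plainly stops if $\Pi^*(N)\to\Pi^*$.

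## 3 Convergence and Splitting

We view an installation as an arc from $x$ to $x+X_j$ with cost $F_jw(x)$. Let $V(x)$ be the least cost of an infinite path from $x$. It is continuous in the facility costs, and

$$0<V(x)\le F_1\sum_{y\ge x}w(y)\to0 .$$

Using from $x+1$ the facilities that are optimal from $x$ shows that $V$ is strictly decreasing.

Call an arc *tight* if $V(x)=F_jw(x)+V(x+X_j)$, and call a path tight if all its arcs are. The optimal strategies are the infinite tight paths from $0$.

**Lemma 1** *If there is a tight path from $x$ to $y$, then the cheapest paths from $x$ to $[y,\infty)$ are exactly the tight paths from $x$ to $y$.*

**Proof:** A path from $x$ to $z\ge y$ costs at least $V(x)-V(z)\ge V(x)-V(y)$. Equality holds throughout if and only if the path is tight and $z=y$. ∎

Every optimal strategy has a level in any window of $X_n$ consecutive horizons. Lemma 1 therefore shows that the algorithm, if it stops, returns the least optimal first decision.

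The next lemma is the sufficiency half of Theorem 13 of Ryan, Bean and Smith [1987]. We include a proof in the present setting.

**Lemma 2** *Suppose that for all $\pi,\pi'\in\Pi^*$, each level of $\pi$ is joined by a tight path to some level of $\pi'$. Then $\Pi^*(N)\to\Pi^*$.*

**Proof:** Finite horizon costs converge uniformly to the infinite horizon cost. Hence every limit point of finite horizon optimal strategies is optimal. By compactness, it remains to show that if $x$ is a level of $\pi\in\Pi^*$, then for all large $N$ some member of $\Pi^*(N)$ agrees with $\pi$ up to $x$.

Suppose this fails along a sequence $N_k\to\infty$. Passing to a subsequence, choose $\pi^k\in\Pi^*(N_k)$ with $\pi^k\to\pi'\in\Pi^*$. Follow $\pi$ to $x$, and then follow a tight path to a level $y$ of $\pi'$. For large $k$, we have $N_k>y$ and $\pi^k$ agrees with $\pi'$ up to $y$. Both paths from $0$ to $y$ cost $V(0)-V(y)$, so substituting the first into $\pi^k$ preserves $N_k$-optimality. This is a contradiction. ∎

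**Definition:** *A menu splits above $L$ if $\Pi^*$ is the union of two nonempty classes such that strategies in different classes have no common level greater than $L$. It splits if this holds for some $L$, and splits at the origin if it holds for $L=0$.*

**Lemma 3** *If a menu splits, then no sequence $\pi^N\in\Pi^*(N)$, $N=1,2,\ldots$, converges. In particular $\Pi^*(N)\not\to\Pi^*$. If the menu splits at the origin, then the tie-breaking algorithm never stops, for any order on the facilities.*

**Proof:** Let $N>L$ be a level of a strategy in one class. By Lemma 1, every member of $\Pi^*(N)$ agrees up to $N$ with an optimal strategy through $N$, which must belong to the same class. So if $\pi^N\to\pi$, the first level of $\pi$ above $L$ occurs in both classes, which is impossible.

If $L=0$, the two classes have disjoint sets of first decisions. Each window of $X_n$ consecutive horizons contains a level from each class, so the stopping rule is never met. ∎

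## 4 Regular Demand

**Definition:** *A demand is regular if its gaps are monotone or converge to a limit in $(0,\infty]$.*

In this section demand is regular and $r$ is fixed. The limit $\rho=\lim w(x+1)/w(x)$ exists, and $\rho=1$ only when the gaps are nonincreasing and tend to zero. For an integer $a\ge1$, put

$$S_a(x)=\sum_{i\ge0}w(x+ia),\qquad U_a=\frac1{1-\rho^a}\in[1,\infty].$$

If $\rho<1$, then $\sigma=\sup_x w(x+1)/w(x)<1$. In that case $w(x+y)\le\sigma^yw(x)$, and dominated convergence gives $S_a(x)/w(x)\to U_a$.

The next two lemmas turn a discrepancy between $S_a(0)$ and $U_a$ into a split. As in the exponential example of Ryan, Bean and Smith [1987], we tune one cost until two strategies that are permanently out of phase become tied.

**Lemma 4** *Suppose that $\rho<1$ and $S_a(0)<U_a$ for some $a\ge1$, or that $\rho=1$. Then some two-facility menu splits at the origin.*

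**Proof:** If $\rho=1$, take $a=1$. Choose $K'$ with $S_a(0)<K'<U_a$. We first find integers $L$ and $b>L+a$ such that

$$K'\,[S_b(x)-S_b(x+a)]<w(x)\quad\text{for all }x\ge L. \tag{1}$$

The bracket equals

$$[w(x)-w(x+a)]+\sum_{i\ge1}[w(x+ib)-w(x+ib+a)].$$

The first term, divided by $w(x)$, tends to $1-\rho^a<1/K'$. If $\rho<1$, the sum is at most $\sigma^bw(x)/(1-\sigma)$. If $\rho=1$, the differences $w(y)-w(y+1)=w(y)(1-e^{-rg_y})$ are nonincreasing. Each summand is then at most the average of the preceding $b$ differences, so the sum is at most $w(x)/b$. Choosing first $L$ and then $b$ large gives (1).

Offer capacities $a$ and $b$ at costs $1$ and $K\in[1,K']$. From a level $x\ge L$, the large arc costs exactly the decrease in $KS_b$ along it. By (1), the small arc costs strictly more than the decrease in $KS_b$ along it. Since $S_b(x)\to0$, summing along paths shows that $V=KS_b$ on $[L,\infty)$ and that only large arcs are tight there. An optimal strategy therefore consists of $k$ small facilities, with $ka<L+a<b$, followed by large facilities forever.

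At $K=1$, only the large arc is tight at $0$, since $V$ is strictly decreasing. At $K=K'>S_a(0)$, only the small arc is. By continuity, both are tight for some $K\in(1,K')$. The positive levels of the strategy with $k=0$ are multiples of $b$, and those of the strategies with $k\ge1$ are not. ∎

**Lemma 5** *Suppose that $\rho<1$ and $S_a(0)>U_a$ for some $a\ge2$. Then some two-facility menu splits. If also $\sup_{x\ge a}S_a(x)/w(x)<S_a(0)$, then some two-facility menu splits at the origin.*

**Proof:** Choose $K'<S_a(0)$ and $L\ge a$ such that $S_a(x)<K'w(x)$ for $x\ge L$. Under the additional hypothesis, take $L=a$. Note that $K'>1$. Choose $b>L$ with $b\equiv1\pmod a$ and $K'+S_a(b)<S_a(0)$.

Offer capacities $a$ and $b$ at costs $1$ and $K\ge K'$. From $x\ge L$, one large facility costs more than using small facilities forever. So an optimal strategy uses the large facility either never, or exactly once at a level below $L$.

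The first option costs $S_a(0)$. The least cost of the second is continuous in $K$, is below $S_a(0)$ at $K'$, and tends to infinity with $K$. For some $K$, both options are optimal. Above $L$, their levels are congruent to $0$ and to $1$ modulo $a$, respectively. If $L=a$, the large facility can be used only at $0$, and the same congruences hold for all positive levels. ∎

For exactly linear demand, the next result is the knapsack example of Ryan, Bean and Smith [1987].

**Lemma 6** *If $t_x=gx$ for all $x\ge2$ and $t_1\le g$, then the demand is universal at every rate.*

**Proof:** Here $w(x)=\rho^x$ for $x\ne1$, and $w(1)\ge\rho$. Let $U=\min_jF_j/(1-\rho^{X_j})$, and call the capacities attaining the minimum *turnpike sizes*. An arc from $x$ costs at least $U(\rho^x-\rho^{x+X_j})$. Equality requires a turnpike size, and for $x\ne1$ this also suffices. Hence the tight arcs from any $x\ge2$ are exactly those of turnpike size.

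If $1$ is a turnpike size, tight paths lead from each $x\ge2$ to every later level. If not, turnpike paths from $0$ avoid level $1$. Then $V(0)=U$, and optimal strategies use only turnpike sizes. Their levels are multiples of the greatest common divisor of these sizes, and every large multiple of that divisor is a sum of turnpike sizes.

In both cases, each level $x\ge2$ of an optimal strategy has tight paths to all sufficiently high levels of any other. Lemma 2 applies. ∎

We can now classify regular demands.

**Theorem 7** *A regular demand with $\sum_xw(x)<\infty$ is universal at rate $r$ if and only if, for some $g>0$,*

$$t_x=gx\ \text{ for all }x\ge2,\qquad t_1\le g .$$

*For every other such demand, some two-facility menu splits. If the gaps are monotone and not constant, some two-facility menu splits at the origin.*

**Proof:** Sufficiency is Lemma 6. Conversely, suppose no two-facility menu splits. Lemma 4 gives $\rho<1$ and $S_a(0)\ge U_a$ for all $a\ge1$. Lemma 5 gives equality for $a\ge2$. Also $\rho>0$, since otherwise $S_2(0)>1=U_2$.

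Put $h(x)=w(x)-\rho^x$. Then

$$\sum_{i\ge1}h(ia)=0\quad(a\ge2),\qquad \sum_{i\ge1}h(i)\ge0 .$$

Let $\mu$ be the Möbius function. Since $|h(x)|\le\sigma^x$, the following double sum converges absolutely, and for $a\ge2$,

$$0=\sum_{m\ge1}\mu(m)\sum_{i\ge1}h(ima)=\sum_{k\ge1}h(ka)\sum_{m\mid k}\mu(m)=h(a).$$

It follows that $h(1)\ge0$. This is the stated form, with $\rho=e^{-rg}$. Together with Lemma 3, it proves the first two assertions.

Suppose the gaps are nonincreasing and not constant. Then either $\rho=1$, or $\rho<1$ and $w(x)<\rho^x$ for all $x\ge1$. In both cases Lemma 4 applies with $a=1$.

Suppose the gaps are nondecreasing and not constant. Choose $a\ge2$ with $g_a>g_0$. Each ratio $w(x+ia)/w(x)$ is nonincreasing in $x$, and $w(2a)/w(a)<w(a)$. Hence, for $x\ge a$,

$$U_a\le \frac{S_a(x)}{w(x)}\le\frac{S_a(a)}{w(a)}<S_a(0),$$

and the second part of Lemma 5 applies. ∎

## 5 Renewal Demand

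Now let the gaps be independent with a common distribution $\nu$ on $(0,\infty)$, and let $A$ be the set of positive points in the support of $\nu$. Almost surely all gaps lie in $A$, and $\sum_xw(x)<\infty$ for every $r>0$. The menu is chosen after the path is drawn, so it may be tuned to create ties.

### 5.1 Unbounded Gaps

We will construct a finite demand pattern that forces all optimal strategies through one level. The pattern consists of blocks separated by long gaps. A long gap hides the future, so each block acts on excess capacity like a letter of a finite automaton.

Fix a menu and a rate. A *block of length $\ell\ge1$* is a vector $u=(u_0,\ldots,u_{\ell-2})\in A^{\ell-1}$. It assigns the weight $e^{-r(u_0+\cdots+u_{x-1})}$ to each level $0\le x<\ell$. For $s\ge0$, let $P_u(s)$ be the set of cheapest paths from $s$ to $[\ell,\infty)$ under these weights, stopped on first arrival. Let $\varphi_u(s)$ be the highest of their endpoints. For $s\ge\ell$, we have $\varphi_u(s)=s$. The block of length one is called a *pause*.

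**Definition:** *A block $u$ is stable if all the sets $P_u(s)$ are constant on a neighborhood of $u$ in $A^{\ell-1}$.*

By continuity, $P_{u'}(s)\subseteq P_u(s)$ for all $u'$ near $u$. A block minimizing $\sum_{s<\ell}|P_u(s)|$ over a nonempty open set is therefore stable, so stable blocks are dense. Deleting the first entry of a stable block leaves a stable block.

Let $u^1,\ldots,u^m$ be blocks of lengths $\ell_1,\ldots,\ell_m$. Given $z$, put $z_0=z$ and $z_k=z_{k-1}+\ell_k$. We say that the sequence is *obeyed at $z$* if, for every $k$ and every $s\ge0$, each infinite tight path from $z_{k-1}+s$ first reaches $[z_k,\infty)$ at $z_{k-1}+\varphi_{u^k}(s)$.

**Lemma 8** *Suppose $A$ is unbounded. Almost surely, for every menu and every $r>0$, every finite sequence of stable blocks is obeyed at infinitely many $z$.*

**Proof:** Consider the events

$$(g_0,\ldots,g_{L-1})\in B,\qquad \sum_{y\ge L}e^{-q(t_y-t_L)}\le M, \tag{2}$$

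where $B$ is an open box with rational corners, $q>0$ is rational, and $L,M$ are integers. There are countably many of them. By the ergodic theorem, almost surely each one of positive probability occurs for infinitely many shifts of the gap sequence. Fix a path with this property and with all gaps in $A$.

Now take a menu, a rate, and a sequence of stable blocks of total length $L$. Choose $\delta>0$ and a neighborhood of each block on which the sets $P_u(s)$ are constant and every other path from $s$ costs at least $\delta$ more. Choose a rational $q\in(0,r]$ and an $M$ for which the second condition in (2) has positive probability. Choose $\gamma$ with $F_1(L+M)e^{-r\gamma}<\delta$, and then $\gamma'\in A$ with $\gamma'>\gamma$.

Let $B$ be a rational box around $(u^1,\gamma',\ldots,u^m,\gamma')$. Take it so small that, on $B\cap A^L$, the blocks stay in their neighborhoods and the separating gaps exceed $\gamma$. By independence, (2) has positive probability. When it occurs after a shift by $z$,

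$$V(z_k)\le F_1(L+M)\,w(z_k)<\delta\,w(z_{k-1}).$$

A tight path from $z_{k-1}+s$ must therefore cross the $k$th block by a translate of a path in $P_{u^k}(s)$. These paths have equal cost, and $V$ is strictly decreasing, so it uses one with the highest endpoint. ∎

Put $a=X_1$ and identify $\mathbb Z_a$ with $\{0,\ldots,a-1\}$. Let $\mathcal M$ be the monoid of self-maps of $\mathbb Z_a$ generated by

$$R(s)=s-1\bmod a,\qquad \psi_u(s)=\varphi_u(s)\bmod a\quad(u\text{ stable}).$$

Call $e\in\mathcal M$ *minimal* if its image has the least possible size. Write $s\sim s'$ if $e(s)=e(s')$ for every minimal $e$. This is the stability relation of Culik, Karhumäki and Kari [2002].

If $e$ is minimal, so is $eR^k$ for every $k$. Thus $\sim$ is a translation-invariant equivalence relation on $\mathbb Z_a$, that is, congruence modulo some divisor $d$ of $a$.

**Lemma 9** *For every stable block $u$ and every $s\ge0$, $\varphi_u(s)\equiv s\pmod d$.*

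**Proof:** We first show that if $\psi,\psi'\in\mathcal M$ agree except possibly at $0$, then $\psi(0)\sim\psi'(0)$. This step is a form of Lemma 3 of Trahtman [2009].

Let $I$ be the image of a minimal map. After composing that map with a power of $R$, we may assume $0\in I$. Let $e$ be any minimal map. By minimality, both $e\psi$ and $e\psi'$ map $I$ bijectively onto the image of $e$. They agree on $I\setminus\{0\}$, so they agree at $0$.

We now use induction on the length of $u$. For a pause, $\varphi_u(0)=a$, because facility 1 is strictly the cheapest, and $\varphi_u(s)=s$ for $s\ge1$.

For a longer block, let $v$ be $u$ with its first entry deleted. For $s\ge1$,

$$\varphi_u(s)=\varphi_v(s-1)+1\equiv s\pmod d.$$

The map $\psi'=R^{-1}\psi_vR$ belongs to $\mathcal M$ and agrees with $\psi_u$ on $\{1,\ldots,a-1\}$. Moreover $\psi'(0)\equiv\varphi_v(a-1)+1=\varphi_u(a)\pmod a$. By the first step,

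$$\varphi_u(0)\equiv\varphi_u(a)\equiv a\equiv0\pmod d.\qquad∎$$

**Theorem 10** *Suppose $\nu$ has unbounded support. Almost surely, for every menu and every $r>0$, infinitely many levels are common to all optimal strategies. In particular, almost every path is universal at every rate.*

**Proof:** Fix a path as in Lemma 8, a menu and a rate.

Suppose the arc from $x$ to $x+X_j$ is tight. Let $u=(g_x,\ldots,g_{x+X_j-2})$, a block of length $X_j$. By Lemma 1, every path in $P_u(0)$ ends at $X_j$. A sufficiently close stable block $u'$ has $P_{u'}(0)\subseteq P_u(0)$, so $\varphi_{u'}(0)=X_j$. By Lemma 9, $d$ divides $X_j$. Hence every level of every optimal strategy is a multiple of $d$.

Define the *excess* of an optimal strategy at $z$ to be its first level in $[z,\infty)$ minus $z$. The excess is less than $X_n$. An obeyed pause changes an excess $s\ge1$ to $s-1$, and changes $0$ to $a-1$. So $X_n$ pauses bring any excess into $\mathbb Z_a$, where each further pause acts as $R$.

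A stable block $u$ of length $\ell$, followed by $k\ge X_n$ pauses with $a\mid\ell+k$, acts on $\mathbb Z_a$ as $\psi_u$. Thus every element of $\mathcal M$ is the action of a finite sequence of stable blocks.

Take $X_n$ pauses followed by a sequence that acts as a minimal map $e$. By Lemma 8, the combined sequence is obeyed at infinitely many $z$. After the initial pauses, the excesses of all optimal strategies lie in $\mathbb Z_a$ and are congruent modulo $d$. The map $e$ sends them to a single value, which gives a common level. Lemma 2 now gives convergence. ∎

### 5.2 Bounded Gaps

Suppose the support of $\nu$ has endpoints $0\le\alpha<\beta<\infty$, and put $\Delta=\beta-\alpha$. Every demand pattern recurs, up to small errors, so no facility can owe its usefulness to something special about the initial demand. Instead we construct a facility that can be optimal as the first decision but is never optimal after another decision. Its capacity is odd, and the other capacities are even.

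For small $r$, put

$$m=2\lceil r^{-2/3}\rceil,\qquad \eta=rm .$$

As $r\to0$, we have $\eta\to0$ and $1/m=O(\eta^2)$. All constants implied by $O(\cdot)$ depend only on $\nu$.

We use three facilities, called *types* $1$, $3$ and $4$, with capacities $m-1$, $3m$ and $4m$. Type $s$ has cost

$$K_s=s-\tfrac12\eta\alpha s^2+\eta\Delta f_s,\qquad f_1=\tfrac72,\quad f_3=f_4=0 .$$

Given a starting level $x$, define

$$\theta(i)=\frac{t_{x+im}-t_x-\alpha im}{m\Delta},\qquad c_i=\theta(i+1)-\theta(i)\in[0,1].$$

Let $W=(s_1,\ldots,s_k)$ be a word of types with partial sums $0=y_0<\cdots<y_k=Y\le14$. When $W$ is installed from $x$, its $i$th installation occurs within $14$ units of $x+my_{i-1}$. Its weight, divided by $w(x)$, is therefore

$$1-\eta\,[\alpha y_{i-1}+\Delta\theta(y_{i-1})]+O(\eta^2).$$

Since $\sum_i(\tfrac12s_i^2+s_iy_{i-1})=\tfrac12Y^2$, the cost of $W$ divided by $w(x)$ is

$$Y-\tfrac12\eta\alpha Y^2+\eta\Delta J(W)+O(\eta^2),\qquad J(W)=\sum_{i=1}^k\,[f_{s_i}-s_i\theta(y_{i-1})]. \tag{3}$$

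**Lemma 11** *Let $r$ be sufficiently small and let all gaps lie in $[\alpha,\beta]$. If types 3 and 4 cost $K_3$ and $K_4$, and type 1 costs at least $K_1$, then no optimal strategy uses type 1 after its first decision.*

**Proof:** Consider the following replacements.

| $W$ | $W'$ | $J(W)-J(W')$ |
|---|---|---|
| $(3,1)$ | $(4)$ | $\frac72-c_0-c_1-c_2$ |
| $(1,3)$ | $(4)$ | $\frac72-3c_0$ |
| $(1,1,1)$ | $(3)$ | $\frac{21}2-2c_0-c_1$ |
| $(1,1,4)$ | $(3,3)$ | $7-2c_0-c_1+3c_2$ |
| $(4,1,4)$ | $(3,3,3)$ | $\frac72+c_0+c_1+c_2-2c_3-c_4+3c_5$ |

In each row the two words have the same total $Y$, and the last entry is at least $\frac12$. By (3), $W'$ is strictly cheaper than $W$ from every starting level. It also adds more capacity. Raising the cost of type 1 affects only $W$. So none of the five words $W$ occurs in an optimal strategy.

The second, third and fourth rows exclude $(1,1)$, whatever follows it. By the first two rows, a type 1 in any position after the first must then lie between two facilities of type 4. The last row excludes this. ∎

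**Theorem 12** *Suppose $\nu$ has bounded support and is not a point mass. For each sufficiently small $r>0$, with positive probability some three-facility menu splits at the origin.*

**Proof:** Divide the first $15m$ gaps into consecutive cells of $m$ gaps, numbered from $0$. Put

$$Z=\sum_{i\ge0}\frac{w(15m+3mi)}{w(15m)} .$$

Consider the event that all three of the following hold:

1. The gaps in cells $0$, $3$ and $4$ exceed $\beta-\Delta/200$.
2. The gaps in the other twelve cells are less than $\alpha+\Delta/200$.
3. $Z\le2\,\mathbb EZ$.

Since $Z$ is independent of the first $15m$ gaps, Markov's inequality shows that this event has positive probability. We work on it from now on.

Let $\bar g>0$ be the mean gap. Then $(\mathbb Ee^{-rg_0})^{3m}=1-3\eta\bar g+O(\eta^2)$, so $\mathbb EZ=O(1/\eta)$. Using type 3 forever gives $V(0)\le K_3(5+Z)=O(1/\eta)$. Since $w(y-1)\le e^{r\beta}w(y)$ for every $y\ge1$, we obtain

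$$V(y-1)-V(y)\le(e^{r\beta}-1)V(0)=O(r/\eta)=O(\eta^2). \tag{4}$$

We claim that, when type 1 costs $K_1$, every optimal strategy begins with type 1. Suppose one does not. By Lemma 11, it uses only types 3 and 4. Let $W$ be its shortest initial word with total $Y\ge11$, so that $Y\le14$. Let $W'$ consist of $(1,4)$ followed by threes and fours with total $Y-5\in\{6,7,8,9\}$. Then $W'$ ends exactly one unit below $W$.

For a word of total $Y$, let $n_i$ be its least partial sum exceeding $i$. Interchanging the order of summation in (3) gives

$$J=\sum_j f_{s_j}+\sum_{i<Y}c_i\,(n_i-Y).$$

Suppose first that $c_0=c_3=c_4=1$ and that the other $c_i$ vanish. Then $J+3Y=\sum_jf_{s_j}+n_0+n_3+n_4$, which takes the following values.

| Word begins with | $(1,4)$ | $(3,3)$ | $(3,4)$ | $(4,3)$ | $(4,4)$ |
|---|---|---|---|---|---|
| $J+3Y$ | $14\frac12$ | $15$ | $17$ | $15$ | $16$ |

On our event, each $c_i$ is within $1/200$ of the value just assumed. The numbers $n_i$ for $W$ and $W'$ differ by at most $3$. Hence

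$$J(W)-J(W')\ge\tfrac12-\tfrac{14\cdot3}{200}>\tfrac14 .$$

By (3) and (4), using $W'$ and continuing optimally saves at least $\eta\Delta/4-O(\eta^2)>0$. This contradiction proves the claim.

Now raise the cost of type 1 from $K_1$ to $K_3$. At cost $K_3$ it is not tight at $0$, because type 3 is larger and costs the same. By continuity, at some intermediate cost both type 1 and another type are tight at $0$.

By Lemma 11, all positive levels of the optimal strategies that begin with type 1 are odd. All levels of the other optimal strategies are even. The menu therefore splits at the origin. ∎

We can now classify renewal demands.

**Theorem 13** *For independent gaps with common distribution $\nu$ on $(0,\infty)$, the following are equivalent:*

*(i) Almost every demand path is universal at every rate $r>0$.*

*(ii) $\nu$ is a point mass or has unbounded support.*

**Proof:** Lemma 6 and Theorem 10 show that (ii) implies (i). Theorem 12 and Lemma 3 give the converse. ∎

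## 6 Examples

**Example:** Let cumulative demand be $D(t)=t^p$ with $p>0$. The gaps are monotone, and $\sum_xw(x)<\infty$ at every rate. By Theorem 7, the demand is universal only for $p=1$. For any other $p$ and any $r>0$, the algorithm runs forever on some two-facility menu. The same holds for exponential demand at any interest rate above its growth rate.

**Example:** Exponential gaps give Poisson demand, which is almost surely universal at every rate. This is not for lack of ties. For any demand and any capacities $a<b$ with costs $1$ and $K$, the optimal first decision changes as $K$ rises from $1$ past $S_a(0)$, so both decisions are optimal for some $K$. Theorem 10 says that the tied strategies always meet again. If the exponential distribution is truncated at any finite bound, Theorem 12 shows that almost sure universality is lost at small interest rates.

**Example:** The restriction to integer capacities cannot be dropped, even for linear demand. Let $D(t)=t$, and offer capacities $X_1=1$ and $X_2=\sqrt2$ at costs $F_j=1-e^{-rX_j}$. A path ending at $z$ costs $1-e^{-rz}$, so every strategy is infinite horizon optimal. For the horizon $k$, a cheapest path ends exactly at $k$ and uses only facility 1. For the horizon $k\sqrt2$, it uses only facility 2. The optimal sets do not converge.

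## 7 Conclusions

We have asked which demands make the finite horizon optimal sets converge for every menu with integer capacities. Among regular demands with finite discounted costs, only linear demand does, apart from a possible early first unit. Among renewal demands, the property holds almost surely at all interest rates exactly when the gap is constant or unbounded. The two positive cases have different causes. Under linear demand, optimal facilities can be interchanged. With unbounded gaps, the demand itself forces optimal strategies together.

For bounded, nonconstant random gaps, we have proved failure only at small interest rates and with positive probability. The behavior at larger rates remains open, as does the classification of demands outside our two classes, such as seasonal demands.

## References

Bean, J. and R. L. Smith [1984], "Conditions for the Existence of Planning Horizons," **Mathematics of Operations Research**, Vol. 9, pp. 391-401.

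Bean, J. and R. L. Smith [1985], "Optimal Capacity Expansion Over an Infinite Horizon," **Management Science**, Vol. 31, pp. 1523-1532.

Bean, J. and R. L. Smith [1993], "Conditions for the Discovery of Solution Horizons," **Mathematical Programming**, Vol. 59, pp. 215-229.

Chand, S., S. Sethi and G. Sorger [1992], "Forecast Horizons in the Discounted Dynamic Lot Size Model," **Management Science**, Vol. 38, pp. 1034-1048.

Culik, K., J. Karhumäki and J. Kari [2002], "A Note on Synchronized Automata and Road Coloring Problem," **Lecture Notes in Computer Science**, Vol. 2295, pp. 175-185.

Lortz, T., I. Dolinskaya, A. Ghate and R. L. Smith [2015], "Solvability in Infinite Horizon Optimization," **Operations Research Letters**, Vol. 43, pp. 498-503.

Ryan, S. M. and J. Bean [1989], "Degeneracy in Infinite Horizon Optimization," **Mathematical Programming**, Vol. 43, pp. 305-316.

Ryan, S. M., J. Bean and R. L. Smith [1987], "A Tie-Breaking Algorithm for Infinite Horizon Optimization," Technical Report, Department of Industrial and Operations Engineering, The University of Michigan.

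Ryan, S. M., J. Bean and R. L. Smith [1992], "A Tie-Breaking Rule for Discrete Infinite Horizon Optimization," **Operations Research**, Vol. 40, pp. S117-S126.

Schochetman, I. and R. L. Smith [1989], "Infinite Horizon Optimization," **Mathematics of Operations Research**, Vol. 14, pp. 559-574.

Shapiro, J. F. and H. M. Wagner [1967], "A Finite Renewal Algorithm for the Knapsack and Turnpike Models," **Operations Research**, Vol. 15, pp. 319-341.

Smith, R. L. [1979], "Turnpike Results for Single Location Capacity Expansion," **Management Science**, Vol. 25, pp. 474-484.

Trahtman, A. N. [2009], "The Road Coloring Problem," **Israel Journal of Mathematics**, Vol. 172, pp. 51-60.
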